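# Globally benign landscapes for the subspace power method up to the identifiability limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subspace Power Method (SPM) decomposes a symmetric tensor of size $D^{\times 2n}$ by maximizing a functional whose global maximizers are the tensor components. It applies up to rank $N-D$, where $N=\binom{D+n-1}{n}$, but spurious local maxima have been excluded on the whole sphere only for rank $\mathcal O(D)$. We ask how large the rank of a tensor with no spurious maxima can be, and we answer this exactly for large $D$. An open set of such tensors exists if and only if the rank $K$ satisfies $K\le N-D$, or $K=N-D+1$ and $K\equiv n \pmod 2$. This is also the range in which the components can be identified from their span with positive probability. For every $\alpha<1$, we further give explicit systems of at least $\alpha N$ components whose landscape tolerates a subspace error independent of the dimension. No such tolerance is possible when $K/N\to1$.

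## 1 Introduction

Moment methods in statistics and signal processing often require writing a real symmetric tensor as
$$\mathbf T=\sum_{i=1}^K\lambda_i\,a_i^{\otimes 2n},\qquad a_i\in\mathbb S^{D-1},\quad \lambda_i\neq0,\quad n\ge2 .$$
The overcomplete case $K\gg D$ is where tensors have the most to offer over matrices. It is also where non-convex formulations are least understood.

The Subspace Power Method of Kileel and Pereira [11] reads off $\mathcal A=\operatorname{Span}\{a_1^{\otimes n},\dots,a_K^{\otimes n}\}$ from a flattening of $\mathbf T$. It then solves
$$\max_{x\in\mathbb S^{D-1}}F_{\mathcal A}(x),\qquad F_{\mathcal A}(x):=\|P_{\mathcal A}(x^{\otimes n})\|^2.\tag{SPM-P}$$
Let $N=N_D:=\binom{D+n-1}{n}$. For generic components and $K\le N-D$, the global maximizers are exactly $\pm a_i$. Other local maximizers can occur [11, Sec. 4.5].

Kileel, Klock and Pereira [10] proved two landscape theorems for SPM-P. One covers the whole sphere but requires $K=\mathcal O(D)$. The other reaches $K=\widetilde o(D^n)$ but covers only a superlevel set. This leaves a question about the functional itself:

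> *How many components can a tensor have if SPM-P is to have no spurious local maximum anywhere on the sphere?*

One might expect a barrier well below $N-D$. At that rank, $1-F_{\mathcal A}$ is a sum of only $D$ squares. It must vanish at about $D^n/n!$ pairs of points and have no other local minimum. We show that there is no such barrier.

**Prior theory.** The frame condition of [10, Thm. 7] forces $K\le(1+\frac1{6n^2})D$. For the ordinary power method, global guarantees hold for incoherent components [15] and for incoherent tight frames with $K$ up to about $3D$ [13]. The overcomplete results of [7] and [10, Thm. 16] concern superlevel sets, and the analysis of the related MUSIC functional in [6] also uses a threshold. Algebraic and sum-of-squares algorithms handle large ranks [3, 9] but do not describe a landscape. We know of no earlier global guarantee for SPM-P at superlinear rank.

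Ranestad, Seigal and Wang [14], extending Wang and Seigal [18], studied when $\mathcal A$ contains no further real rank-one tensor. That is a statement about global maximizers, and it supplies the negative half of our threshold. Sontag [16] constructed polynomials with prescribed minima and no other critical points, and Lasserre [12] studies benign cubic and quartic forms. Here the degree is fixed and the functional is dictated by its maximizers.

**Main contributions.** Theorem 3 gives explicit systems with $K\ge\alpha N$, for any $\alpha<1$, whose landscape is benign on the whole sphere. Their separation and noise tolerance do not depend on $D$. Proposition 4 shows that $\alpha<1$ is necessary for this. Theorem 5 determines, for large $D$, every rank at which an open set of systems is benign.

Our systems are designed rather than random, and they are coherent: most components lie in a small spherical cap. In such a cap SPM-P becomes a Euclidean least-squares problem, whose landscape we can control.

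## 2 Notation

**Tensors and forms.** We identify a symmetric tensor $g$ of order $n$ with the form $g(x)=\langle g,x^{\otimes n}\rangle$ and use the Frobenius norm. Monomials are then orthogonal. If a form $g$ of degree $n-k$ does not involve the variable $y$, then
$$\|y^kg\|^2=\tbinom nk^{-1}\|g\|^2.\tag{1}$$
For a space $J$ of forms of degree $d$, put
$$\Phi_J(x):=P_J(x^{\otimes d}),\qquad V_J(x):=\|\Phi_J(x)\|^2=\sup_{g\in J,\ \|g\|\le1}g(x)^2 .$$
We call $J$ *full* if it contains all forms of degree $d$. On the sphere $0\le V_J\le1$, and $V_J\equiv1$ if $J$ is full.

**Other.** A *trap* of a function is a critical point with positive semidefinite Hessian. If functions converge in $C^2$, then limits of their traps are traps. We write $(n)_j=n(n-1)\cdots(n-j+1)$. The Bernstein polynomials $B_{k,n}(t)=\binom nkt^k(1-t)^{n-k}$ satisfy
$$\frac{d}{dt}\sum_k u_kB_{k,n}=n\sum_k(u_{k+1}-u_k)B_{k,n-1}.\tag{2}$$

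## 3 Benign systems for the Subspace Power Method

Let $I=\mathcal A^\perp$ be the space of forms of degree $n$ that vanish at all $a_i$. On the sphere, $1-F_{\mathcal A}=V_I$. The second-order critical points of SPM-P are therefore the traps of $V_I$.

**Definition 1.** Suppose $a_1^{\otimes n},\dots,a_K^{\otimes n}$ are linearly independent. The system $\{a_i\}$ is *benign* if the $\pm a_i$ are the only second-order critical points of SPM-P with positive value. It is *strictly benign* if they are the only second-order critical points and the Hessian at each is negative definite.

With a suitable constant step size, the SPM iteration converges to a second-order critical point from almost every start [11, Thm. 4.1]. On a strictly benign system it therefore converges to a component from almost every start.

**Lemma 2.** *Strictly benign systems form an open set. If systems in $\mathbb R^{D_1}$ and $\mathbb R^{D_2}$ are strictly benign, then so is their union in $\mathbb R^{D_1}\oplus\mathbb R^{D_2}$.*

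For noisy inputs, $\mathcal A$ is replaced by a subspace $\hat{\mathcal A}$ of symmetric tensors. As in [10], the error is measured by $\Delta_{\mathcal A}=\|P_{\mathcal A}-P_{\hat{\mathcal A}}\|_{F\to F}$.

## 4 Main results

### 4.1 Explicit systems with dimension-free noise tolerance

Fix $r\ge n$ and disjoint index sets $\Lambda_1,\dots,\Lambda_r$, called *blocks*, of sizes $p_b\ge0$. Let $\mathcal T$ be the family of $n$-element subsets of $[r]$. A *transversal* is a set $S$ with at most one index from each block, and $U(S)\subseteq[r]$ records the blocks it meets. In $\mathbb R^{\mathcal T}\oplus\mathbb R^{\Lambda_1\cup\dots\cup\Lambda_r}$ define
$$\mathcal V:=\{0\}\cup\{e_T+\delta\mathbf 1_S:\ T\in\mathcal T,\ S\text{ a transversal},\ U(S)\subseteq T\}.$$
The components $a_i$ are the normalizations of the vectors $(1,\epsilon v)$, $v\in\mathcal V$. Thus
$$D=1+\tbinom rn+\sum_bp_b,\qquad K=1+\sum_{T\in\mathcal T}\prod_{b\in T}(p_b+1).$$

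**Theorem 3 (Main explicit result).** *There are $\delta,\epsilon,c,C,\Delta_0>0$, depending only on $n$ and $r$, such that the following holds for all block sizes.*

1. *The system is strictly benign, and $|\langle a_i,a_j\rangle|\le1-c$ for $i\ne j$.*
2. *If $\Delta_{\mathcal A}\le\Delta_0$, then $F_{\hat{\mathcal A}}$ has exactly $2K$ second-order critical points in $\{F_{\hat{\mathcal A}}\ge C\Delta_{\mathcal A}\}$. They are strict local maximizers, and one lies within distance $C\Delta_{\mathcal A}$ of each $\pm a_i$.*

For $n=r=2$ and equal blocks, $K=D^2/4+1$. In general, nearly equal blocks give $K/N\to(r)_n/r^n$ as $D\to\infty$. Taking $r$ large therefore gives $K\ge\alpha N$ in all large dimensions, for any fixed $\alpha<1$. As in [10, Thm. 7], the level in part 2 is proportional to the noise and vanishes with it.

The restriction $\alpha<1$ cannot be removed, for any system.

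**Proposition 4.** *Let $D$ be large in terms of $n$, and let $a_1^{\otimes n},\dots,a_K^{\otimes n}$ be linearly independent. There is a $K$-dimensional $\hat{\mathcal A}$ with*
$$\Delta_{\mathcal A}^2\le8(1-K/N)+2n^2/D$$
*and a unit vector $x$ with $F_{\hat{\mathcal A}}(x)=1$ and $\max_i|\langle x,a_i\rangle|\le\frac12$.*

### 4.2 The exact rank threshold

Without noise, the remaining ranks can also be reached.

**Theorem 5 (Main threshold result).** *For each $n\ge2$ there is $D_0$ such that, for $D\ge D_0$ and $K\ge1$, the following are equivalent.*

1. *A nonempty open subset of $(\mathbb S^{D-1})^K$ consists of benign systems.*
2. *Either $K\le N-D$, or $K=N-D+1$ and $K\equiv n\pmod2$.*

*If these hold and $K\ge D$, the systems can be taken strictly benign.*

When condition 2 fails, almost every system is linearly dependent in degree $n$ or has an extra *global* maximizer [14]. So the absence of spurious local maxima costs nothing in rank beyond identifiability. For fourth-order tensors, the largest such rank is $\binom D2+1$ if $D\equiv2,3\pmod 4$, and $\binom D2$ otherwise.

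## 5 Conclusion

The rank bound $\mathcal O(D)$ in existing global guarantees is not a limitation of the SPM functional. Globally benign landscapes exist up to the identifiability limit, and dimension-free stability is possible up to any fixed fraction of it. Our results concern the landscape of the input tensor, before deflation. Three questions remain open here.

- Can superlinearly many components be benign together with all their subsystems, as deflation would require?
- Can a benign system of superlinear rank have coherence tending to zero?
- Does Theorem 5 hold for all $D$?

# Supplementary material

**Organization.** Section A outlines the proofs. Section B proves Lemma 2 and Proposition 4. Sections C and D prove Theorems 3 and 5.

## A Overview of main proofs

Both proofs contract a configuration toward a pole $e_0$. Such flat limits are classical in interpolation theory [2, 4]. Away from the pole, we show that the objective improves toward $e_0$. Near the pole, $1-F_{\mathcal A}$ rescales to the squared residual of a polynomial system. For Theorem 3 this residual is an explicit quartic.

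For Theorem 5 we use a square system with a prescribed number of real zeros. It is a chain of univariate equations, in the spirit of the Rosenbrock and Nesterov test functions [8]. We lift its zeros into one more dimension by a rational function, which makes their tensor powers independent. Further forms then vanish on the lifted points, and we cannot choose them. We determine their initial terms and show that they create no traps.

## B Proofs of Lemma 2 and Proposition 4

*Proof of Lemma 2.* While the tensor powers are independent, $F_{\mathcal A}$ depends smoothly on the components. Second-order critical points of nearby systems can therefore accumulate only at the $\pm a_i$. Near these points they are unique, by nondegeneracy.

A zero of $F_{\mathcal A}$ is orthogonal to all components, so it has vanishing Hessian. Hence a strictly benign system has $F_{\mathcal A}>0$. The functional of the union at $(\sqrt{1-t}\,\omega_1,\sqrt t\,\omega_2)$ is $(1-t)^nF_1(\omega_1)+t^nF_2(\omega_2)$. Its second derivative in $t$ is positive, so second-order critical points have $t\in\{0,1\}$. At $t=0$ the Hessian is $\operatorname{Hess}F_1\oplus(-2nF_1\,\mathrm{Id})$, and $t=1$ is symmetric. ∎

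*Proof of Proposition 4.* Draw $x$ uniformly from $\{\pm D^{-1/2}\}^D$. In the orthonormal basis of squarefree monomials, the multilinear part of $x^{\otimes n}$ has orthogonal coordinates with second moment $n!/D^n\le2/N$. The remainder has squared norm $1-(D)_n/D^n\le n^2/(2D)$. Thus
$$\mathbb E\,V_I(x)\le4(1-K/N)+n^2/D.$$
Hoeffding's inequality gives $\mathbb P(\max_i|\langle x,a_i\rangle|>\frac12)\le2Ne^{-D/8}<\frac12$. By Markov's inequality, some $x$ has all correlations at most $\frac12$ and $V_I(x)\le8(1-K/N)+2n^2/D$.

Choose an orthonormal basis of $\mathcal A$ whose first vector is parallel to $P_{\mathcal A}(x^{\otimes n})$, and replace that vector by $x^{\otimes n}$. The span $\hat{\mathcal A}$ satisfies $\Delta_{\mathcal A}^2=V_I(x)$. ∎

## C Proof of Theorem 3

Write $x=(x_0,w)$ and $w=(z,y)$. Let $y^{(b)}$ be the part of $y$ in block $b$, and put $t_b=\|y^{(b)}\|^2$. Constants in this section may depend on $n,r,\delta$, but never on $\epsilon$ or the block sizes. We abbreviate $F=F_{\mathcal A}$.

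### C.1 A formula for the functional

Let $\mathsf d_h\phi(t)=\phi(t+h)-\phi(t)$. With $\xi_i$ independent and uniform on $[0,1]$,
$$\mathsf d_{h_1}\cdots\mathsf d_{h_j}t^n=(n)_j\,h_1\cdots h_j\;\mathbb E\Big(t+\sum_i\xi_ih_i\Big)^{n-j}.\tag{S.1}$$
For $U(S)\subseteq T$, let $g_{T,S}$ be $\big(\prod_{l\in S}\mathsf d_{\epsilon\delta y_l}\big)t^n$ evaluated at $t=x_0+\epsilon z_T$. By inclusion–exclusion, these forms and $x_0^n$ span $\mathcal A$.

Each monomial of $g_{T,S}$ involves exactly the $y$-variables in $S$, so different $S$ give orthogonal forms. For $|S|=k$ there are $m_k=\binom{r-k}{n-k}$ choices of $T$, and
$$\langle g_{T,S},g_{T',S}\rangle=g_{T,S}\big(1,\epsilon(e_{T'}+\delta\mathbf 1_S)\big)=\beta_k+\alpha_k\mathbf 1_{T=T'},$$
where
$$\beta_k=\mathsf d_{\epsilon^2\delta^2}^k\,t^n\big|_{t=1},\qquad \alpha_k=\mathsf d_{\epsilon^2}\mathsf d_{\epsilon^2\delta^2}^k\,t^n\big|_{t=1}.$$
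These Gram matrices are positive definite, since $\alpha_k>0$ for $k<n$ and $m_n=1$. For $S=\emptyset$, use instead the orthogonal forms $x_0^n$ and $g_{T,\emptyset}-x_0^n$. It follows that the $a_i^{\otimes n}$ are independent. Inverting the Gram matrices gives
$$F=x_0^{2n}+\sum_T\frac{(g_{T,\emptyset}-x_0^n)^2}{\alpha_0}+\sum_{k=1}^n\sum_{|S|=k}\left[\frac{\sum_Tg_{T,S}^2}{\alpha_k+m_k\beta_k}+\frac{\beta_k\sum_{\{T,T'\}}(g_{T,S}-g_{T',S})^2}{\alpha_k(\alpha_k+m_k\beta_k)}\right].$$
The last term is absent for $k=n$.

Every form squared here is an iterated difference of $t^n$. By (S.1), each summand can therefore be written as
$$\lambda(\epsilon)\,\mu(w)^2\,\big(\mathbb E(x_0+\epsilon Z(w))^{d}\big)^2.\tag{S.2}$$
Here $\mu$ is a product of $n-d$ linear forms. The random linear form $Z$ has bounded norm and is symmetric about its mean. The coefficient $\lambda$ is one of finitely many rational functions, each finite and positive at $0$.

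Since $\sum_{|S|=k}\prod_{l\in S}|y_l|^2\le\|y\|^{2k}$, we have $|F|\le C\|x\|^{2n}$ for all complex $x$ and small complex $\epsilon$. Cauchy's estimates thus bound the derivatives of $F$ in $(\epsilon,x)$ independently of the dimension.

For $U\subseteq[r]$, put $t^U=\prod_{b\in U}t_b$ and $t(U)=\sum_{b\in U}t_b$. Put $\sigma_\emptyset=\|z\|^2$, and $\sigma_U=\min_{s\in\mathbb R}\sum_{T\supseteq U}(z_T-s)^2$ for $U\ne\emptyset$. Note that $\sigma_U$ decreases as $U$ grows. At $\epsilon=0$ the formula for $F$ becomes
$$F|_{\epsilon=0}=\sum_{j=0}^n\tbinom njx_0^{2n-2j}E_j(w),\qquad E_j=j!\Big(\sum_{|U|=j}t^U+\sum_{|U|=j-1}t^U\sigma_U\Big).\tag{S.3}$$
In particular, $E_0=1$ and $E_1=\|w\|^2$.

**Lemma S.1.** *With $c_0=1/(n2^r)$, we have $(1+c_0)E_{j+1}\le\|w\|^2E_j$ for $1\le j<n$.*

*Proof.* For $|U|=j$ we have $\|z\|^2+\sum_{b\in U}\sigma_{U\setminus b}\ge(j+1)\sigma_U$. Expanding $\|w\|^2E_j$ gives
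$$\frac{\|w\|^2E_j-E_{j+1}}{j!}\ \ge\ \mathcal R:=\sum_{|U|=j}t^Ut(U)+\|z\|^2\sum_{|U|=j-1}t^U\sigma_U .$$
The sum $E_{j+1}/(j+1)!$ has at most $2^r$ terms, and we claim each is at most $\mathcal R$.

If $|U|=j+1$ and $b\in U$ minimizes $t_b$, then $t^U\le t^{U\setminus b}\,t(U\setminus b)$. If $|U|=j$ and $\|z\|^2\le t(U)$, then $t^U\sigma_U\le t^Ut(U)$. If $|U|=j$ and $\|z\|^2>t(U)$, then $t^U\sigma_U\le\|z\|^2t^{U\setminus b}\sigma_{U\setminus b}$ for any $b\in U$. ∎

### C.2 The quartic near the pole

Work in the chart $x\propto(1,w)$, and write $G(\epsilon,w)=1-F(1,w)/(1+\sum_iw_i^2)^n$. Define
$$q_\delta(u)=\sum_lu_l^2(u_l-\delta)^2+2\sum_{l<l'}u_l^2u_{l'}^2=\|u\|^4-2\delta\sum_lu_l^3+\delta^2\|u\|^2,$$
$$\pi_b(z)=2\sum_{T\not\ni b}z_T^2+\frac2{m_1}\Big(1-\sum_{T\ni b}z_T\Big)^2,\qquad Q(w)=q_1(z)+\sum_b\big(q_\delta(y^{(b)})+\pi_b(z)\,t_b\big).$$

**Lemma S.2.** *For small $\epsilon$ and $\|w\|$, we have $G=\binom n2\epsilon^4Q(w/\epsilon)+\mathcal E$, where $\|\nabla_w^j\mathcal E\|\le C(\epsilon+\|w\|)^{5-j}$ for $j\le2$.*

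*Proof.* Let $f=\sum_kf_k$ range over the nonzero polynomials of degree at most $n$ that vanish on $\mathcal V$, with $f_k$ homogeneous of degree $k$. By (1),
$$(1+\epsilon^2\|v\|^2)^n\,\epsilon^{-4}G(\epsilon,\epsilon v)=\sup_f\frac{f(v)^2}{\sum_k\binom nk^{-1}\epsilon^{4-2k}\|f_k\|^2}.$$
Fix the dimension, normalize the denominator to $1$, and let $\epsilon\to0$. Then $f_k\to0$ for $k\ge3$. The parts $f_0,f_1$ are linear functions of the higher parts, because $\mathcal V$ spans affinely. So the limit is $\binom n2\sup f(v)^2/\|f_2\|^2$, taken over quadratics vanishing on $\mathcal V$.

The following quadratics vanish on $\mathcal V$:

- $z_T(z_T-1)$, and $z_Tz_{T'}$ for $T\neq T'$;
- $y_l(y_l-\delta)$, and $y_ly_{l'}$ for $l\ne l'$ in the same block;
- for $l\in\Lambda_b$, the products $z_Ty_l$ with $b\notin T$, and $y_l(1-\sum_{T\ni b}z_T)$.

Modulo these, every quadratic is a combination of $1$, the $z_T$, the $z_Ty_l$ with $l\in\Lambda_b$ and $b\in T$, and the $y_ly_{l'}$ from different blocks. These monomials are independent on $\mathcal V$, as one sees by evaluating successively at $0$, $e_T$, $e_T+\delta e_l$ and $e_T+\delta(e_l+e_{l'})$. So the list is a basis. Its leading forms are orthogonal, and the supremum equals $Q(v)$.

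Finally, $G$ is holomorphic and bounded on a complex ball in $(\epsilon,w)$, with radius and bound independent of the dimension. The limit just computed identifies its Taylor polynomial of degree four. Cauchy's estimates bound the remainder. ∎

**Lemma S.3.** *For $\delta$ small in terms of $n$ and $r$, the following hold.*

1. *$\nabla^2Q\succeq2\delta^2\,\mathrm{Id}$ on $\mathcal V$.*
2. *For all $R,\theta>0$ there is $\eta'>0$, independent of the block sizes, such that $\|v\|\le R$, $\|\nabla Q(v)\|\le\eta'$ and $\nabla^2Q(v)\succeq-\eta'\,\mathrm{Id}$ imply $\operatorname{dist}(v,\mathcal V)<\theta$.*

*Proof.* The Hessian of $q_1$ is at least $2\,\mathrm{Id}$ at $0$ and at each $e_l$. At $e_l/2$ it has the eigenvalue $-1$. Since $q_\delta(u)=\delta^4q_1(u/\delta)$ and $Q$ is a sum of squares vanishing on $\mathcal V$, part 1 follows.

For part 2, call a bounded sequence *approximately trapped* if the gradients tend to zero and the least Hessian eigenvalues have nonnegative lower limit. The dimension may vary along the sequence.

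Consider first such a sequence $u$ for $q_1$. We have $\partial_lq_1=6u_l(\lambda-u_l)$ with $\lambda=(2\|u\|^2+1)/3\ge\frac13$. Hence $\|u-\lambda\mathbf 1_A\|\le\|\nabla q_1\|$ for some set $A$. Along a subsequence, $|A|=k$ is constant and $\lambda$ converges to a root of $2k\lambda^2-3\lambda+1$. Thus $k=0$, or $k=1$ and $\lambda\in\{\frac12,1\}$. The Hessian excludes $\lambda=\frac12$. So $u$ approaches the set $\{0\}\cup\{e_l\}$.

Now take an approximately trapped sequence for $Q$. Pass to a subsequence with $z\to z^*$ and $t_b\to t_b^*$. We have
$$\tfrac12\langle y^{(b)},\nabla_{y^{(b)}}Q\rangle\ge t_b\big(2t_b-3\delta\sqrt{t_b}+\delta^2+\pi_b(z)\big).$$
Hence $t_b^*\le\delta^2$, and $t_b^*=0$ whenever $\pi_b(z^*)>\delta^2/8$.

The point $z^*$ is a trap of $q_1+\sum_bt_b^*\pi_b$ on the fixed space $\mathbb R^{\mathcal T}$. For small $\delta$, it therefore lies in a small ball around a trap $z^\circ\in\{0\}\cup\{e_T\}$ of $q_1$. We may assume that on this ball $q_1$ is strictly convex, and $\pi_b>\delta^2/8$ for each $b$ with $\pi_b(z^\circ)>0$.

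It follows that $t_b^*=0$ unless $\pi_b(z^\circ)=0$, that is, unless $z^\circ=e_T$ and $b\in T$. The function $q_1+\sum_b t_b^*\pi_b$ is then nonnegative, strictly convex on the ball, and zero at $z^\circ$. So $z^*=z^\circ$. If $z^\circ=e_T$ and $b\in T$, then $\pi_b(z)\to0$, so $y^{(b)}$ is approximately trapped for $q_\delta$. It approaches $\{0\}\cup\{\delta e_l\}$. Thus the subsequence approaches $\mathcal V$, which proves part 2. ∎

### C.3 Completing the proof

Fix $\delta$ as in Lemma S.3. Call $x\in\mathbb S^{D-1}$ *$\eta$-critical* if the Riemannian derivatives satisfy $\|\operatorname{grad}F\|\le\eta F$ and $\operatorname{Hess}F\preceq\eta F\,\mathrm{Id}$ at $x$. The components span $\mathbb R^D$, so $F>0$ on the sphere. We locate the $\eta$-critical points.

*Step 1: none lie near the equator.* Let $|x_0|\le\kappa$ and $\epsilon\le\kappa$. Write $F=\sum_dH_d$, where $H_d$ collects the summands (S.2) with exponent $d$.

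Take one summand with $d\ge1$, and put $u=x_0+\epsilon\mathbb EZ$ and $Y=Z-\mathbb EZ$. Since $Y$ is symmetric,
$$\big(\mathbb E(u+\epsilon Y)^d\big)^2=\sum_ib_iu^{2i}\qquad\text{with all } b_i\ge0 .$$
For odd $d$ we have $b_0=0$. For even $d$,
$$b_0=\epsilon^{2d}(\mathbb EY^d)^2,\qquad b_1=d(d-1)\,\epsilon^{2d-2}\,\mathbb EY^d\,\mathbb EY^{d-2}.$$
In both cases $b_0\le C\epsilon^2b_1$. Therefore $H_d\le C\kappa^2\,\partial_0^2H_d$ for $d\ge1$, where $\partial_0=\partial/\partial x_0$.

Comparison with (S.3) gives $H_0=(1+\mathcal O(\epsilon))E_n$ and $\partial_0^2H_1=(1+\mathcal O(\epsilon))\,2nE_{n-1}$. By Lemma S.1, for small $\kappa$,
$$\partial_0^2F\ge2n(1+c_0/2)\,F.$$
On the other hand, write $e_0=x_0x+v$ with $v\perp x$. At an $\eta$-critical point, Euler's identity gives
$$\partial_0^2F=2n(2n-1)x_0^2F+2(2n-1)x_0\langle\operatorname{grad}F,v\rangle+\operatorname{Hess}F[v,v]+2nF\|v\|^2\le(2n+C\kappa^2+C\eta)F.$$
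These two bounds contradict each other for small $\kappa$ and $\eta$. Fix such a $\kappa$.

*Step 2: the remaining ones lie near the pole.* We may now assume $x\propto(1,w)$ with $\|w\|\le1/\kappa$. An $\eta$-critical point has $\|\nabla G\|\le C\eta$ and $\nabla^2G\succeq-C\eta\,\mathrm{Id}$.

The leading form of $Q$ is at least $\|w\|^4/(r+1)$. By Lemma S.2, there are constants $R,\rho>0$ with $\langle w,\nabla G\rangle\ge c\|w\|^4$ for $R\epsilon\le\|w\|\le\rho$.

For $\rho\le\|w\|\le1/\kappa$, put $t=\|w\|^2/(1+\|w\|^2)$. By (S.3),
$$G(0,w)=1-\sum_jB_{j,n}(t)\,E_j(w/\|w\|).$$
Lemma S.1 and (2) bound its radial derivative below by a positive constant. The same holds for $G(\epsilon,\cdot)$ when $\epsilon$ is small. Thus $\|\nabla G\|\ge c\epsilon^3$ on $R\epsilon\le\|w\|\le1/\kappa$. If $\eta$ is small compared with $\epsilon^3$, every $\eta$-critical point has $\|w\|<R\epsilon$.

*Step 3: they lie near the components.* On bounded sets, $G(\epsilon,\epsilon\,\cdot)/(\binom n2\epsilon^4)=Q+\mathcal O(\epsilon)$ in $C^2$. Choose $\theta<\delta/2$ so that $\nabla^2Q\succeq\delta^2\,\mathrm{Id}$ within distance $\theta$ of $\mathcal V$. Then fix $\epsilon$ small, and then $\eta$ small.

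By Lemma S.3, every $\eta$-critical point lies in one of the disjoint balls $\|w-\epsilon v\|<\epsilon\theta$, $v\in\mathcal V$. On each ball $\nabla^2G\succeq c\epsilon^2\,\mathrm{Id}$, and the center is a zero of $G$. The system is therefore strictly benign. The separation holds because the points of $\mathcal V$ are bounded and at least $\delta$ apart.

*Step 4: noise.* From now on constants may depend on the fixed $\epsilon$ and $\eta$. We have $F_{\hat{\mathcal A}}-F=\langle(P_{\hat{\mathcal A}}-P_{\mathcal A})x^{\otimes n},x^{\otimes n}\rangle$, whose $C^2$ norm on the sphere is at most $C_n\Delta_{\mathcal A}$. For large $C$, a second-order critical point of $F_{\hat{\mathcal A}}$ with value at least $C\Delta_{\mathcal A}$ is therefore $\eta$-critical for $F$. So it lies in one of the balls.

For $\Delta_{\mathcal A}\le\Delta_0$, the function $1-F_{\hat{\mathcal A}}$ is strongly convex in the chart on each ball, with gradient $\mathcal O(\Delta_{\mathcal A})$ at the center. It has exactly one critical point there, at distance $\mathcal O(\Delta_{\mathcal A})$ from the center. At that point $F_{\hat{\mathcal A}}\ge1-\Delta_{\mathcal A}\ge C\Delta_{\mathcal A}$. ∎

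## D Proof of Theorem 5

Estimates in this section need not be uniform in the dimension.

### D.1 Simple and double zeros

Let $\Phi$ be a smooth map into a Euclidean space. A zero $b$ is *simple* if $\mathrm d\Phi(b)$ is injective. It is *double* if $\ker\mathrm d\Phi(b)=\mathbb R\tau$ and $\mathrm d^2\Phi(b)[\tau,\tau]\notin\operatorname{Im}\mathrm d\Phi(b)$. In the double case, let $\nu$ be the unit vector along the component of $\mathrm d^2\Phi(b)[\tau,\tau]$ orthogonal to that image.

**Lemma S.4.** *Let $b$ be a simple or double zero of $\Phi$. Let $\Phi_k\to\Phi$ smoothly near $b$, with zeros $b_k\to b$. In the double case, assume there are unit vectors $\nu_k\to\nu$ with $\nu_k^\top\mathrm d\Phi_k(b_k)=0$. Then, in a fixed neighborhood of $b$ and for large $k$, the only critical point of $\|\Phi_k\|^2$ is $b_k$.*

For a square system, the extra hypothesis holds whenever $\mathrm d\Phi_k(b_k)$ is singular.

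*Proof.* In the simple case the Hessians are uniformly positive definite near $b$.

In the double case, translate the source and rotate the target so that $b_k=b=0$ and $\nu_k=\nu$. Split $\Phi_k=(u_k,\phi_k,\psi_k)$ along $\operatorname{Im}\mathrm d\Phi(0)$, the line $\mathbb R\nu$, and their orthogonal complement. Use $(t,u)=(\langle\tau,x\rangle,u_k(x))$ as coordinates, on a neighborhood independent of $k$. At the origin,
$$\nabla\phi_k=0,\qquad\partial_t^2\phi_k\to2c\ne0,\qquad\nabla\psi_k\to0,\qquad\partial_t^2\psi_k\to0.$$
Put $E=t\partial_t+2u\cdot\partial_u$, $\varrho=t^2+\|u\|$ and $v_k=\partial_t\psi_k(0)$. As $k\to\infty$ and $(t,u)\to0$,
$$\phi_k=ct^2+o(\varrho),\quad E\phi_k=2ct^2+o(\varrho),\quad\psi_k=v_kt+o(\varrho),\quad E\psi_k=v_kt+o(\varrho).$$
Since $\langle\psi_k,E\psi_k\rangle\ge-\frac14\|\psi_k-E\psi_k\|^2$, we obtain
$$\tfrac12E\|\Phi_k\|^2\ge2\|u\|^2+2c^2t^4-o(\varrho^2).$$
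This is positive away from the origin. ∎

### D.2 A square system without spurious traps

**Lemma S.5.** *Let $r\ge1$ and $1\le L\le2^r$. There are real univariate polynomials $g_1,\dots,g_r$ of degree $n$ such that $P=g_r\circ\dots\circ g_1$ has exactly $L$ distinct real zeros. All are simple, except that one is double if $L\not\equiv n\pmod 2$. At every real critical point of $P$ that is not a zero, $PP''<0$.*

*Proof.* Start from $P(t)=t$. Suppose $P$ has $L_0$ real zeros, all simple, and satisfies the sign condition. We precompose with a polynomial $g$ of degree $n$. Let $1\le j\le L_0$.

For even $n$, take $g=t^n+t^2+c$. If $c$ is slightly to the left of the $j$-th largest zero of $P$, then $P\circ g$ has $2j$ simple zeros. If $c$ equals that zero, it has $2j-1$ zeros, one of them double.

For odd $n$, the choice $g=t^n+t$ keeps $L_0$ zeros. Alternatively, take an affine image of $t^n-nt$ with critical values $c_-<c_+$. Place them slightly to the left and right of $j$ consecutive zeros of $P$. This gives $L_0+2j$ simple zeros. Moving $c_-$ onto the first of those zeros gives $L_0+2j-1$ zeros, one of them double.

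In each case no critical value of $g$ is a critical point of $P$. Where $P'\circ g=0$, we have $(P\circ g)''=(P''\circ g)\,g'^2$. Where $g'=0$, we have $(P\circ g)''=(P'\circ g)\,g''$, and our placement makes $(PP')\circ g$ and $g''$ opposite in sign unless $P\circ g=0$. So the sign condition is preserved. Induction on $r$, with a double zero introduced only in the last step, gives every $L\le2^r$. ∎

**Proposition S.6.** *Let $r\geq1$ and $1\le L\le2^r$. There is a polynomial map $f:\mathbb R^r\to\mathbb R^r$ of degree $n$ with the following properties.*

1. *The leading forms of $f_1,\dots,f_r$ are orthonormal and have no common nonzero real zero.*
2. *The map $f$ has exactly $L$ real zeros. All are simple, except for one double zero $b$, with kernel $\mathbb R\tau$, if $L\not\equiv n\pmod2$.*
3. *Every trap of $\|f\|^2$ is a zero.*

*After re-orthonormalizing the leading forms, these properties persist under small perturbations. If $b$ is present, the perturbation must keep $f(b)=0$ and $\mathrm df(b)\tau=0$.*

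*Proof.* Take $g_j$ and $P$ from Lemma S.5. Put $h_j=g_j(z_j)-z_{j+1}$, with $z_{r+1}:=0$, and $Q=\sum_j\lambda_jh_j^2$ with weights $\lambda_j>0$. The zeros of $(h_j)$ correspond to those of $P$, with the same multiplicities.

*Choice of weights.* Let $R_1$ bound the real critical points of all $g_j$, and put $R_{i+1}=R_i+1+\max_{|t|\le R_i}|g_i(t)|$. Fix a small $\theta\in(0,1)$. We choose $\lambda_r,\lambda_{r-1},\dots,\lambda_1$ in turn so that, for $i<r$,
$$|z_i|\le R_i\ \text{ and }\ \partial_lQ(z)=0\text{ for all }l>i\quad\Longrightarrow\quad|h_i(z)|\le\theta.\tag{S.4}$$
Under the hypothesis of (S.4), $z'=(z_{i+1},\dots,z_r)$ is critical for $\lambda_i(z_{i+1}-\gamma)^2+Q_{i+1}$, where $\gamma=g_i(z_i)$ and $Q_{i+1}=\sum_{l>i}\lambda_lh_l^2$. Hence $\langle z'-\gamma e_{i+1},\nabla Q_{i+1}\rangle\le0$. The leading form of $Q_{i+1}$ is positive definite, so $z'$ lies in a compact set independent of $\lambda_i$. Thus $2\lambda_i|h_i|=|\partial_{i+1}Q_{i+1}|$ is bounded, and a large $\lambda_i$ gives (S.4).

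*Critical points.* Let $z$ be critical with $Q(z)>0$. The critical point equations are
$$\lambda_ih_i\,g_i'(z_i)=\lambda_{i-1}h_{i-1},\qquad h_0:=0.\tag{S.5}$$
Let $j$ be the least index with $h_j\ne0$. Then $g_j'(z_j)=0$. Define $z_1^*=z_1$ and $z_{i+1}^*=g_i(z_i^*)$, so that $z_i^*=z_i$ for $i\le j$. It follows that $z_1$ is one of the finitely many critical points of $P$. Since $P''(z_1)\ne0$, we have $g_i'(z_i^*)\ne0$ for $i\ne j$.

Applying (S.4) repeatedly gives $|h_i|\le\theta$ for $j\le i<r$. For small $\theta$ and $j<i\le r$, the derivative $g_i'$ therefore has a constant sign $s_i\in\{\pm1\}$ between $z_i$ and $z_i^*$. By (S.5), $\operatorname{sign}h_i=s_i\operatorname{sign}h_{i-1}$.

Put $d_i=z_i^*-z_i$. Then $d_{j+1}=h_j$, and $d_{i+1}=g_i'(\xi_i)d_i+h_i$ for some $\xi_i$ between $z_i$ and $z_i^*$. By induction, $d_{i+1}$ has the sign of $h_i$. Hence $P(z_1)=d_{r+1}$ is nonzero and has the sign of $h_j\prod_{i>j}s_i$. Also
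$$P''(z_1)=g_j''(z_j)\prod_{i>j}g_i'(z_i^*)\prod_{i<j}g_i'(z_i)^2 .$$
So $PP''<0$ gives $h_jg_j''(z_j)<0$.

Now vary $z_1$ while keeping $h_1=\dots=h_{j-1}=0$ and fixing $z_{j+1},\dots,z_r$. The second derivative of $Q$ along this curve is $2\lambda_jh_jg_j''(z_j)\prod_{i<j}g_i'(z_i)^2<0$. So $z$ is not a trap.

Take $f_j=\sqrt{\lambda_j}\,h_j$, and rescale the coordinates so that the leading forms are $\pm z_j^n$. Properties 1–3 hold. Under a small perturbation, the traps stay in a compact set by property 1, and so they lie near zeros of $f$. The simple zeros persist, and Lemma S.4 excludes other traps. ∎

### D.3 Lifting the zeros

Let $r=D-2\ge n+4$, and use coordinates $(z_0,z,y)\in\mathbb R\times\mathbb R^r\times\mathbb R$. Homogenize $f$ with $z_0$. Let $\Gamma\subset\mathbb P^r$ be the length-two scheme given by $(b,\tau)$, or the empty scheme if there is no double zero. Let $\mathcal L$ be the space of forms of degree $n$ in $(z_0,z)$ that vanish on $\Gamma$.

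Choose a real basis $\ell_0,\dots,\ell_r$ of the linear forms in $(z_0,z)$, with $\ell_0\notin\mathbb Rz_0$. If $b$ is present, require $\ell_1,\dots,\ell_r$ to vanish at $b$. Put
$$p=\ell_0^{n-1},\qquad s=(\ell_0+\dots+\ell_r)^n,\qquad W=\operatorname{Span}\{f_1,\dots,f_r,\ yp-s\}.$$
A zero of $f$ at which $p\ne0$ *lifts* to a zero of $W$ by setting $y=s/p$. We have $\dim W=D-1$. For a space $U$ of forms of degree $n$ in $(z_0,z,y)$, let
$$\chi(U):=\dim U-\dim(U\cap W).$$

We use three classical facts over $\mathbb C$.

- **Uniform position** [1, Ch. III, §1]. Suppose a linear system $\mathcal L$ maps $\mathbb P^r$ birationally onto its image. For general $f\in\mathcal L^r$, the zeros off the base locus are simple. Any two subsets of them of equal size impose the same number of conditions on a given linear system. (The reference treats curves, and Bertini's theorem reduces to that case.)
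- **Strong Lefschetz property** [17]. Let $A=\mathbb C[\ell_0,\dots,\ell_r]/(\ell_0^{d_0},\dots,\ell_r^{d_r})$ have top degree $\sigma$. Multiplication by $(\sum_i\ell_i)^j$ is injective on $A_i$ when $2i+j\le\sigma$.
- **Cayley–Bacharach** [5, Thm. CB7]. Let $Z$ be a finite complete intersection of $r$ forms of degree $n$ in $\mathbb P^r$. Suppose $\Gamma\subset Z$ imposes independent conditions in degree $r(n-1)-1-d\ge0$. Then a form of degree $d$ vanishing on the scheme residual to $\Gamma$ vanishes on $Z$.

**Lemma S.7.** *Fix finitely many spaces $U$. For general $f\in\mathcal L^r$, the zero scheme of $f$ consists of $\Gamma$ and simple points, and $p$ vanishes nowhere on it. The lifts of any $k$ of the simple points impose exactly $\min\{k,\chi(U)\}$ conditions on each $U$.*

*Proof.* The system $\mathcal L$ has no base points outside $\Gamma$. It is birational, because it contains all degree-$n$ multiples of a linear form vanishing on $\Gamma$. Having multiplicity exactly two at $b$ is an open condition, and Proposition S.6 shows that it is attained.

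For $f_j=\ell_j^n\in\mathcal L$, the sequence $(f,p)$ is regular. Its quotient $A$ has top degree $r(n-1)+n-2\ge n^2$. For $1\le k\le n$ we have $2(n-k)+kn\le n^2$, so multiplication by $s^k$ is injective on $A_{n-k}$. Regularity and injectivity are open conditions, so both hold for general $f$. In particular, $p$ has no common zero with $f$.

Suppose $g=\sum_kg_ky^k$ vanishes at the lifts of all simple zeros. We claim that $g\in W$. The form $\sum_kg_ks^kp^{n-k}$ has degree $n^2$ and vanishes at those zeros. Since $r(n-1)-1-n^2\ge1$, Cayley–Bacharach shows that it lies in the saturated ideal $(f)$.

Let $k$ be the largest index with $g_k\ne0$, and suppose $k\ge1$. Cancel the nonzerodivisor $p^{n-k}$ and reduce modulo $p$. This gives $g_ks^k\in(f,p)$, and hence $g_k\in(f,p)$. For degree reasons, $k=1$ and $g_1$ is a multiple of $p$. Subtracting a multiple of $yp-s$ leaves a form $g_0$ with $g_0p^n\in(f)$. So $g_0\in(f)$, which proves the claim.

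Thus all lifted simple zeros together impose $\chi(U)$ conditions on $U$, and some $k$ of them impose $\min\{k,\chi(U)\}$. Evaluating $g$ at a lift amounts to evaluating $\sum_kg_ks^kp^{n-k}$ at the zero. Uniform position therefore extends the count to every $k$ of them. ∎

### D.4 Degeneration

**Proposition S.8.** *Suppose $D\ge n+6$ and $N_D\le2^{D-2}$. A strictly benign system of $K$ vectors in $\mathbb R^D$ exists whenever $N_{D-1}-D+3\le K\le N_D-D$. One also exists for $K=N_D-D+1$ if $K\equiv n\pmod2$.*

*Proof.* Assume first that $K\le N-D$.

*Step 1: the configuration.* Order the pairs $(k,i)$ with $0\le i\le n-k$ lexicographically. Let $U_{k,i}$ be spanned by the monomials of degree $n$ whose pair (degree in $y$, degree in $z$) is at most $(k,i)$. Write $U_k=U_{k,n-k}$ for the forms of degree at most $k$ in $y$. The numbers
$$\chi(U_0)=N_{D-1}-r,\qquad K_*:=\chi(U_{n-2}),\qquad\chi(U_{n-1})=N-D$$
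do not depend on $f$. We distinguish two cases.

- **Case A:** $K>K_*$. Put $L=K$.
- **Case B:** $K\le K_*$. Put $L=K-1$. The vector $e_y$ will be the last component.

In both cases $\chi(U_0)\le L\le N-D$. Take $f$ from Proposition S.6, and perturb it within $\mathcal L^r$ so that Lemma S.7 applies. This is possible because general real tuples are dense among real tuples. Let $X$ be the set of lifts of the $L$ real zeros. Let $I$ be the space of forms of degree $n$ vanishing on $X$, and also at $e_y$ in Case B.

The set $X$ imposes
$$\min\{L,\chi(U_{k,i})\}\ \text{ conditions on each }U_{k,i}.\tag{S.6}$$
Without a double zero, this is Lemma S.7. With one, the lift of $b$ imposes one condition, because $z_0^n\in U_{k,i}$. We then apply the lemma to the subspace vanishing at that lift. By (S.6), $\dim I=N-K$, so the $K$ tensor powers are independent.

Every point of $X$ is a simple zero of $\Phi_I$. For lifts of simple zeros, the forms in $W$ already show this. At the lift of $b$, the differentials of $W$ have only the lifted tangent in their common kernel. Let $U$ be all forms in Case A and $U_{n-1}$ in Case B. Let $U'\subset U$ be the subspace vanishing on the lift of $\Gamma$. It has codimension two in $U$, and $\chi(U')\ge K-1$ in Case A while $\chi(U')\ge K-2$ in Case B. So $\chi(U')\ge L-1$, and the other $L-1$ points impose independent conditions on $U'$. Hence some form in $I$ has nonzero derivative along the lifted tangent.

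*Step 2: initial forms.* Scale the configuration by $(z_0,z,y)\mapsto(z_0,\epsilon z,\delta y)$, and call its space of vanishing forms $I_{\epsilon,\delta}$. Let $J_k$ be the space of coefficients of $y^k$ in elements of $I\cap U_k$. Let $J_{k,i}$ be the space of coefficients of $y^kz_0^{n-k-i}$ in elements of $I\cap U_{k,i}$. Put $J_k^\epsilon=\{g(\epsilon z_0,z):g\in J_k\}$. In the Grassmannian,
$$I_{\epsilon,\delta}\ \xrightarrow{\ \delta\to0\ }\ I_\epsilon:=\bigoplus_ky^kJ_k^\epsilon\ \xrightarrow{\ \epsilon\to0\ }\ I_0:=\bigoplus_{k,i}y^kz_0^{n-k-i}J_{k,i}.$$

By (S.6), $I\cap U_{k,i}=W\cap U_{k,i}$ as long as $\chi(U_{k,i})\le L$. Once $\chi(U_{k,i})\ge L$, all later spaces $J_{k',i'}$ are full, except that $J_{n,0}=0$ in Case B. The space $W$ contributes only to $J_{0,n}$ and $J_{1,n-1}$.

Let $k_1\ge1$ be the least index with $\chi(U_{k_1-1})\ge L$. Then $k_1=n$ in Case A and $k_1\le n-1$ in Case B. We obtain the following description.

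- **(J1)** $J_0=\operatorname{Span}\{f_j\}$ and $p\in J_1$.
- **(J2)** $J_k$ is full for $k\ge k_1$, except that $J_n=0$ in Case B.
- **(J3)** For $1\le k\le k_1-2$, we have $J_k=\mathbb Rp$ if $k=1$, and $J_k=0$ otherwise.
- **(J4)** $J_{k,0}=0$ for $k<k_1$. For each $k$, every $J_{k,i}$ after the first nonzero one is full.

Write a unit vector as $(\sqrt{1-\gamma}\,\omega,\,y)$, with $\gamma=y^2$ and $\omega\in\mathbb S^r$. By (1),
$$V_{I_\epsilon}=\sum_kB_{k,n}(\gamma)\,u_k,\qquad u_k:=V_{J_k^\epsilon}(\omega).\tag{S.7}$$

*Step 3: the traps of $V_{I_0}$.* Write $\omega=(\omega_0,\sqrt t\,\xi)$ with $\|\xi\|=1$. At $\epsilon=0$ we have $u_k=\sum_iB_{i,n-k}(t)V_{J_{k,i}}(\xi)$. By (J4) and (2), each $u_k$ has nonnegative derivative in $t$. Moreover, $u_0=t^nV_{J_{0,n}}(\xi)$ with $V_{J_{0,n}}(\xi)>0$.

So $\partial_tV_{I_0}>0$ wherever $z\ne0$. Such a point is not critical if $t<1$. If $t=1$, the second derivative in $\omega_0$ is negative, because $t=1-\omega_0^2$. All traps therefore lie on the circle $z=0$.

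In Case A, $V_{I_0}=\gamma^n$ on this circle, and only $\pm e_0$ can be traps. In Case B, $V_{I_0}=\sum_{k=k_1}^{n-1}B_{k,n}(\gamma)$ there, with derivative
$$n\gamma^{k_1-1}\Big(\tbinom{n-1}{k_1-1}(1-\gamma)^{n-k_1}-\gamma^{n-k_1}\Big).$$
The only interior critical point is a nondegenerate maximum. So only $\pm e_0$ and $\pm e_y$ can be traps. The zero $e_y$ is simple because $J_{n-1}$ is full.

*Step 4: the traps of $V_{I_\epsilon}$.* We claim that, for small $\epsilon$, every trap is proportional to $(1,\epsilon\zeta,0)$ for a real zero $\zeta$ of $f$, or to $e_y$ in Case B.

Take a sequence of traps with $\epsilon\to0$, and pass to subsequences freely. If they tend to $\pm e_y$, Lemma S.4 shows that they eventually equal $\pm e_y$. Otherwise, we may assume that they tend to $e_0$. Write $\omega\propto(1,z)$, and put $\rho=\|z\|+\epsilon$ and $\theta=\gamma/(1-\gamma)$. Let $e=\lim\epsilon/\rho$.

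The basis $f_j(\epsilon z_0,z)$ of $J_0^\epsilon$ is asymptotically orthonormal. Hence, smoothly on bounded sets of $\xi$,
$$\rho^{-2n}u_0(\rho\xi)\longrightarrow\|f(e,\xi)\|^2.\tag{S.8}$$
In particular, $u_0=\mathcal O(\rho^{2n})$ at the trap.

Suppose $\gamma>0$. Setting the $\gamma$-derivative of (S.7) to zero gives $\sum_k\binom nk\theta^ku_k\,(k-n\gamma)=0$. Since $\gamma\to0$, this implies
$$\theta^{k-1}u_k\le Cu_0\qquad\text{for all }k\ge1.\tag{S.9}$$
By (J2), $u_{k_1}=1$, so $\theta^{k_1-1}\le C\rho^{2n}$. This forces $k_1\ge2$. It also gives $\theta=o(\rho^2)$, because $k_1\le n$.

Whether or not $\gamma>0$, the point $z$ is a trap of $u_0+\sum_{k\ge1}\binom nk\theta^ku_k$ with $\theta$ held fixed. Substitute $z=\rho\xi$ and divide by $\rho^{2n}$. If $\gamma>0$, the terms with $k\ge1$ are negligible for the following reasons.

- The $u_k$ have bounded derivatives in $z$. So each term with $k\ge k_1-1$ has first and second $\xi$-derivatives $\mathcal O(\rho)$.
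- By (J3), the only other possible term comes from $J_1=\mathbb Rp$. The norm of $p(\epsilon z_0,z)$ is bounded below, since $\ell_0\notin\mathbb Rz_0$. So this term is $\mathcal O(\theta/\rho^2)=o(1)$ in $C^2$.

By (S.8), $\xi=\lim z/\rho$ is a trap of $\|f(e,\cdot)\|^2$, and $\|\xi\|+e=1$. A positive definite form has no nonzero critical point, so $e>0$. Thus $z/\epsilon$ converges to a trap $\zeta$ of $\|f(1,\cdot)\|^2$. By Proposition S.6, $\zeta$ is a zero of $f$.

Now $p\in J_1$ and $p(1,\zeta)\ne0$, so $u_1\ge c\epsilon^{2n-2}$. But $u_0=\mathcal O(\epsilon^{2n})$. So (S.9) fails for $k=1$, and therefore $\gamma=0$. The point $z/\epsilon$ is then critical for the squared norm of
$$\xi\mapsto(1+\epsilon^2\|\xi\|^2)^{-n/2}A_\epsilon f(1,\xi),$$
where the orthonormalizing matrices $A_\epsilon$ tend to the identity. Lemma S.4 gives $z/\epsilon=\zeta$ eventually. This proves the claim.

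*Step 5: the traps of $V_{I_{\epsilon,\delta}}$.* Fix a small $\epsilon$ and let $\delta\to0$. The traps accumulate only at the points found in Step 4, each of which is the limit of one component. We verify the hypotheses of Lemma S.4 at these points.

If $\zeta$ is simple, then $(1,\epsilon\zeta,0)$ is a simple zero of $\Phi_{I_\epsilon}$, by (J1). In Case B so is $e_y$.

At $(1,\epsilon b,0)$, the kernel of the differential is a line tangent to $\{y=0\}$. All summands of $I_\epsilon$ other than $J_0^\epsilon$ vanish on that hyperplane. So this zero is double, and $\nu$ is the unit form in $J_0^\epsilon$ that is singular at $(1,\epsilon b)$. This form does not involve $y$. It therefore belongs to every $I_{\epsilon,\delta}$ and is singular at the corresponding component. We may take $\nu_k=\nu$.

By Lemma S.4, for small $\delta$ the only traps are the components and their negatives. They are simple zeros, by Step 1 and, for $e_y$, by continuity. So the normalized system is strictly benign.

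*The case $K=N-D+1\equiv n\pmod 2$.* Omit the variable $y$, and take $r=D-1$ and $L=K$. Perturb $f$ to be general. Its complex zeros are then simple and impose $N-r=K$ conditions on forms of degree $n$. By uniform position, the $K$ real zeros impose independent conditions, so $I=\operatorname{Span}\{f_j\}$. Steps 3 and 4, with $\gamma=0$ throughout, show that the points $(1,\epsilon\zeta)$ give a strictly benign system for small $\epsilon$. ∎

### D.5 Completing the proof

*Necessity.* Let condition 2 fail. If $K>N$, the tensor powers are dependent. Otherwise we use [14, Thm. 1.6(c)]. It concerns a smooth, nondegenerate real variety of dimension $d$ in $\mathbb P^{N-1}$ that has a real point. The span of $K$ random real points almost surely contains a further real point of the variety if $K+d>N$. The same holds if $K+d=N$ and $K$ differs in parity from the degree.

The Veronese variety has dimension $D-1$ and degree $n^{D-1}\equiv n\pmod 2$. So almost every system has a global maximizer other than the $\pm a_i$, and condition 1 fails.

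*Sufficiency.* For $K<D$, every system close enough to an orthonormal one satisfies the frame condition of [10, Thm. 7], and is therefore benign. For $K\ge D$, Lemma 2 reduces the task to finding one strictly benign system. Proposition S.8 handles $K=N-D+1$.

For the other ranks, call $K-D$ the *excess* and put $\mathrm{ex}_D=N_D-2D$. Choose $D_1$ so that the hypotheses of Proposition S.8 hold for all $D\ge D_1$. In each such dimension, the proposition provides every excess in $(\mathrm{ex}_{D-1},\mathrm{ex}_D]$. By Lemma 2, adjoining an orthogonal unit vector raises the dimension by one and preserves both the excess and strict benignity. So dimension $D\ge D_1$ attains every excess in $(\mathrm{ex}_{D_1-1},\mathrm{ex}_D]$.

It remains to treat an excess $j$ with $0\le j\le\mathrm{ex}_{D_1-1}$. Theorem 3, with $r=n$ and block sizes $(1,1,0,\dots,0)$, gives a strictly benign system of five vectors in $\mathbb R^4$. Take the orthogonal union of $j$ copies of it and $D-4j$ orthonormal vectors. This is possible once $D\ge D_0:=\max\{D_1,\,4\,\mathrm{ex}_{D_1-1}\}$. ∎
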